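# Second-Order Necessary Conditions for Differential Inclusions under a Sharp Tangency Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove second-order necessary conditions for endpoint-constrained Mayer problems governed by differential inclusions. The velocity sets are closed, may be nonconvex and unbounded, and satisfy a Lipschitz-type condition in the state. The integrable quadratic distance bound that Zheng and later authors impose on the critical direction is replaced by a weaker condition, which involves the modulus of differentiability of the inclusion in the state. This condition is automatic when the modulus is linear, and this covers \(C^2\) control systems with arbitrary closed control sets. It is also necessary if the conclusion is to persist whenever a parameter and a running cost with the same modulus are adjoined.

**Key Words.** Differential inclusion, Second-order necessary condition, Second-order tangent set, Reachable set, Optimal control.

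**AMS Classification.** 49K21, 49K15, 49J53.

## 1. Introduction

We are concerned with the Mayer problem

\[
(P)\qquad \text{minimize } g(x(0),x(T))\quad\text{subject to } x'(t)\in F(t,x(t)),\quad (x(0),x(T))\in C .
\]

Zheng [17, Theorems 5 and 6] obtained second-order conditions at a solution \(\bar x\) when \(F\) is convex-valued and a constraint qualification holds. He tests optimality against arcs \(\bar x+hy+h^2z\), where \(y\) solves the variational inclusion of Frankowska [4] and \(z\) solves its second-order analogue. At almost every time these arcs violate the inclusion by \(o(h^2)\). To integrate this estimate, he requires an integrable \(\ell\) such that, for small \(h>0\),

\[
(\mathrm{H3})\qquad d\big(\bar x'(t)+hy'(t),\,F(t,\bar x(t)+hy(t))\big)\le h^2\ell(t)\quad\text{a.e.}
\]

The theory has since been extended to nonconvex dynamics, general control sets, state constraints, and multiplier rules; see [2], [3], [5]–[7], and [9]. The closest results to ours are those of Frankowska, Hoehener, and Tonon [5] for inclusions, and of Frankowska and Osmolovskii [6] and Deng [3] for control systems. They retain a bound of the form (H3); see, for instance, [3, (2.21)]. This bound already fails when a velocity leaves a constraint at unit speed. If \(F=[0,\infty)\), \(\bar x'(t)=t\), and \(y'=-1\), it forces \(\ell(t)\ge 1/(4t)\) near \(0\). Yet it cannot simply be omitted (Example 1 below).

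Here we determine what should replace it. At the times where the violation is large we change the amplitude \(h\) of the variation. We then restore the endpoints exactly by a slight change of amplitude at other times. The cost of this operation leads to condition (E) of Section 3. Condition (E) follows from (H3), and it always holds when \(F\) is strictly differentiable in the state at a linear rate, whatever the shape of its values.

Under (E) we prove Zheng's inequality without convexity and with a weaker constraint qualification (Theorem 4). For strictly differentiable \(F\) and smooth endpoint data we deduce a multiplier rule that needs no qualification (Theorem 6). We then show that (E) is necessary and sufficient for the inequality to persist when a parameter and a running cost of the same regularity are adjoined (Theorem 7). Finally we remove the distance bound for smooth control systems (Theorem 8). State constraints, which several of the papers above allow, are not treated.

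The new ingredients are condition (E), the correction in Section 5, and the converse in Section 7. Restoring finitely many linear constraints after a truncation has a precedent in Wachsmuth's work on \(n\)-polyhedric convex sets [15], [16]. The penalization in Section 4 follows Ioffe [8], [9]. First-order velocity variations are added to the second-order inclusion as in [5].

## 2. Background Material

An *arc* is an element of \(W^{1,1}([0,T];\mathbb R^n)\), with norm \(\|x\|=|x(0)|+\int|x'|\). We write \(e(x)=(x(0),x(T))\). Integrals without limits are over \([0,T]\), and \(B\) is the closed unit ball. For a set \(S\) and \(s\in S\), the adjacent cone and the second-order adjacent set [1] are

\[
D_S(s)=\{\xi: d(s+h\xi,S)=o(h)\},\qquad D^2_S(s,\xi)=\{\zeta: d(s+h\xi+h^2\zeta,S)=o(h^2)\},
\]

where \(h\downarrow0\). The limiting normal cone is \(N_S\) and the limiting subdifferential is \(\partial\); see [12]. If \(S\) is closed, then \(\partial d(\cdot,S)\) is contained in \(N_S\) at points of \(S\) and consists of unit vectors elsewhere.

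We use the following special case of a theorem of Ioffe and Rockafellar [10, Theorem 1]; see also [14, Chapter 7].

**Theorem 1.** *Let the arc \(x_*\) give a finite local minimum, in the norm \(\|\cdot\|\), to \(\varphi(e(x))+\int L(t,x,x')\,dt\). Assume that \(\varphi\) is Lipschitz, that \(L\) is measurable in \(t\), and that*

\[
|L(t,x,v)-L(t,\tilde x,\tilde v)|\le K|v-\tilde v|+(\ell(t)+K|v|)|x-\tilde x|
\]

*for all \(v,\tilde v\) and all \(x,\tilde x\) within a fixed distance of \(x_*(t)\), with \(\ell\) integrable. Then there is an arc \(p\) such that \((p(0),-p(T))\in\partial\varphi(e(x_*))\) and, for almost every \(t\),*

\[
p'\in\operatorname{co}\{\xi:(\xi,p)\in\partial L(t,x_*,x_*')\},\qquad
\langle p,v-x_*'\rangle\le L(t,x_*,v)-L(t,x_*,x_*')\quad\forall v .
\]

## 3. Hypotheses

A *local solution* of \((P)\) is an admissible arc that is optimal among the admissible arcs near it in the norm \(\|\cdot\|\). This includes the solutions relative to a tube used in [17]. Replacing \(F(t,x)\) by \(F(t,\bar x(t)+x)-\bar x'(t)\) and translating \(g\) and \(C\), we take the reference arc to be \(\bar x=0\), with \(g(0)=0\).

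A *modulus* is a nondecreasing function \(\omega:(0,\infty)\to(0,\infty)\) such that \(\omega(r)/r\) is nonincreasing. We set \(\omega(0)=\omega(0+)\), which may be positive. Note that

\[
\omega(\lambda h)\le\max\{1,\lambda\}\,\omega(h),\qquad h\,\omega(1)\le\omega(h)\quad(0<h\le1). \tag{1}
\]

We assume the following throughout, for some \(\varepsilon>0\).

**(A1)** For \(|x|\le\varepsilon\), the multifunction \(F(\cdot,x)\) is measurable with closed values, and \(0\in F(t,0)\) a.e.

**(A2)** There are a modulus \(\omega\), an integrable matrix function \(A\), and an integrable \(k\ge1\) such that, for almost every \(t\), all \(x,\tilde x\in\varepsilon B\), and all \(v\in F(t,x)\),

\[
d\big(v+A(t)(\tilde x-x),F(t,\tilde x)\big)\le k(t)\,\omega\Big(|x|+|\tilde x|+\frac{|v|}{k(t)}\Big)\,|\tilde x-x| .
\]

**(A3)** The set \(C\) is closed and contains \(0\), and \(g\) is Lipschitz near \(0\).

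**Remark.** With \(A=0\) and \(\omega\equiv1\), (A2) is the usual Lipschitz condition. With \(A=0\) and \(\omega(r)=1+\beta r\), it is the integrable sub-Lipschitz condition of [11]. So (A2) by itself demands no differentiability. When \(\omega(0)=0\), it expresses strict differentiability in \(x\) along \(\bar x\). The inequality remains true if \(k\) is increased.

Below, \(K\) denotes constants that depend only on the data and on the variation being studied. Put \(\rho(t,x,v)=d(v,F(t,x))\). The next lemma collects routine facts; for (b), compare [13].

**Lemma 1.** *For almost every \(t\), the following hold for \(x,\tilde x\in\varepsilon B\).*

(a) \(|\rho(t,x,v)-\rho(t,\tilde x,\tilde v)|\le|v-\tilde v|+K(k+|A|+|v|)|x-\tilde x|\).

(b) \(\partial\rho(t,0,0)\subset N_{\operatorname{gph}F(t,\cdot)}(0,0)\). *If \(|x|<\varepsilon\), \(\rho(t,x,v)>0\), and \((\xi,q)\in\partial\rho(t,x,v)\), then \(|q|=1\).*

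(c) *If \((\xi,q)\in N_{\operatorname{gph}F(t,\cdot)}(0,0)\), then \(|\xi+A^{\mathsf T}q|\le k\,\omega(0)|q|\).*

**Proof.** (a) By (A2) and (1), \(\rho(t,\tilde x,v^*)\le K(k+|A|+|v^*|)|x-\tilde x|\) for \(v^*\in F(t,x)\). In particular \(\rho(t,x,0)\le K(k+|A|)|x|\). Given \(v\), take \(v^*\in F(t,x)\) nearest to \(v\) and use \(|v^*|\le2|v|+\rho(t,x,0)\).

(b) Let \((\xi,q)\) be a Fréchet subgradient of \(\rho\) at \((x,v)\), and choose \(v^*\) as above. For \((\tilde x,\tilde v)\) in the graph we have \(\rho(t,\tilde x,\tilde v+v-v^*)\le\rho(t,x,v)\). Hence \((\xi,q)\) is a Fréchet normal to the graph at \((x,v^*)\). Also \(q\) is a Fréchet subgradient of \(d(\cdot,F(t,x))\) at \(v\), so \(|q|=1\) if \(v\notin F(t,x)\). Both assertions follow by taking limits.

(c) Let \((\xi,q)\) be a Fréchet normal at \((x,v)\), and let \(|u|=1\). For small \(\tau>0\), the graph contains a point \((x+\tau u,\,v+\tau Au+\tau\Delta)\) with \(|\Delta|\le k\,\omega(2|x|+\tau+|v|/k)\). Test the normal against these points. Then let \(\tau\downarrow0\), and finally let \((x,v)\to0\). \(\square\)

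For a given arc \(y\), define the second-order derivative of \(F\) by

\[
w\in d^2F(t)z\iff(z,w)\in D^2_{\operatorname{gph}F(t,\cdot)}\big((0,0),(y(t),y'(t))\big).
\]

By Lemma 1(a), this means that \(\rho(t,sy+s^2z,sy'+s^2w)=o(s^2)\). Let \(\mathcal V\) be the cone of finite sums \(\sum\alpha_iv_i\), where the \(\alpha_i\ge0\) are constants and the \(v_i\) are integrable selections of \(F(\cdot,0)\).

**Definition.** A *variation* is a triple \((y,z,w)\), consisting of two arcs and an integrable function, such that

\[
w(t)\in d^2F(t)z(t)\quad\text{a.e.},\qquad z'-w\in\mathcal V .
\]

The variations in [17] are those with \(w=z'\). For a variation, put

\[
x_s=sy+s^2z,\qquad r_s(t)=\rho\big(t,x_s(t),sy'(t)+s^2w(t)\big),\qquad m=k+|A|+|y'| .
\]

Fix \(0<h_0\le\min\{1,\varepsilon/2\}\) such that \(\|x_s\|_\infty\le\varepsilon/2\) for \(0\le s\le2h_0\). Then \(r_s(t)\) is continuous in \(s\), \(r_0=0\), and \(r_s(t)=o(s^2)\) for almost every \(t\). Our substitute for (H3) is

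\[
(\mathrm E)\qquad \Theta(h):=\int_0^T\min_{0\le s\le2h}\big\{r_s(t)+m(t)\,\omega(h)\,|s-h|\big\}\,dt=o(h^2).
\]

**Lemma 2.** *Condition (E) depends on \(y\) but not on \((z,w)\). It holds if, for some integrable \(\ell\) and all small \(h\),*

\[
\min\{\rho(t,hy,hy'),\ m(t)\,h\,\omega(h)\}\le h^2\ell(t)\quad\text{a.e.} \tag{2}
\]

*In particular, it holds under (H3), and it holds for every variation if \(\omega(r)=\beta r\).*

**Proof.** Let \(\vartheta_h\) be the integrand in (E). The choices \(s=h\) and \(s=0\) give \(\vartheta_h\le\min\{r_h,mh\omega(h)\}\). Thus \(\vartheta_h/h^2\to0\) a.e. By Lemma 1(a),

\[
|r_s-\rho(t,sy,sy')|\le Ks^2(m+|w|).
\]

So the functions \(\vartheta_h/h^2\) belonging to two variations with the same \(y\) differ by at most a fixed integrable function. Under (2) they are themselves bounded by one. Dominated convergence proves both claims. \(\square\)

## 4. Abnormal Adjoint Arcs

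**Definition.** A nonzero arc \(p\) is *abnormal* if \((p(0),-p(T))\in N_C(0)\) and, for almost every \(t\),

\[
p'\in\operatorname{co}\{\xi:(\xi,p)\in N_{\operatorname{gph}F(t,\cdot)}(0,0)\},\qquad\langle p,v\rangle\le0\quad\forall v\in F(t,0).
\]

The arc \(\bar x\) is *normal* if there is no abnormal arc.

By Lemma 1(c), an abnormal arc satisfies

\[
|p'+A^{\mathsf T}p|\le k\,\omega(0)|p| , \tag{3}
\]

so it vanishes nowhere. In particular, \(\bar x\) is normal when the right endpoint is free.

We measure the infeasibility of an arc by

\[
\Pi(x)=d(e(x),C)+\int\rho(t,x,x')\,dt .
\]

**Theorem 2.** *Let \(\bar x=0\) be a local solution. Suppose that \(\tau_j\downarrow0\), \(\kappa>0\), and arcs \(\hat x_j\) satisfy*

\[
\|\hat x_j\|\to0,\qquad\Pi(\hat x_j)=o(\tau_j),\qquad g(e(\hat x_j))\le-\kappa\tau_j .
\]

*Then, along a subsequence, there are arcs \(X_j,p_j\) and numbers \(\sigma_j\to0\) such that \(\|X_j-\hat x_j\|=o(\tau_j)\), the \(p_j\) converge uniformly to an abnormal arc, and, for almost every \(t\),*

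\[
\langle p_j,v-X_j'\rangle\le\rho(t,X_j,v)+\sigma_j|v-X_j'|\qquad\forall v\in\mathbb R^n. \tag{4}
\]

**Proof.** Optimality gives \(\Pi(\hat x_j)>0\) for large \(j\). Put \(\sigma_j=(\Pi(\hat x_j)/\tau_j)^{1/2}\). The functional \(\Pi\) is continuous on the ball \(\|x\|\le\varepsilon\). Ekeland's principle gives an arc \(X_j\) with \(\|X_j-\hat x_j\|\le\sigma_j\tau_j\) that minimizes \(\Pi+\sigma_j\|\cdot-X_j\|\) on this ball. For large \(j\) we still have \(g(e(X_j))<0\), and hence \(\Pi(X_j)>0\).

Theorem 1 and the sum rule give \(p_j\) satisfying (4) and

\[
(p_j(0),-p_j(T))\in\partial d(\cdot,C)(e(X_j))+\sigma_jB,\qquad p_j'(t)\in\operatorname{co}\Xi_j(t),
\]

where

\[
\Xi_j(t)=\{\xi:(\xi,q)\in\partial\rho(t,X_j,X_j')\text{ for some }q\in p_j(t)+\sigma_jB\}.
\]

Since \(\Pi(X_j)>0\), either \(e(X_j)\notin C\), or \(\rho(t,X_j,X_j')>0\) on a set of positive measure. In both cases \(\sqrt2\,\|p_j\|_\infty\ge1-\sigma_j\); in the second case this follows from Lemma 1(b).

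By Lemma 1(a), \(|p_j|\le1+\sigma_j\) and \(\Xi_j(t)\subset K(k+|A|+|X_j'|)B\). Since \(X_j'\to0\) in \(L^1\), the \(p_j'\) are uniformly integrable. Pass to a subsequence along which \(X_j'\to0\) a.e., \(p_j\to p\ne0\) uniformly, and \(p_j'\to p'\) weakly in \(L^1\).

For almost every \(t\), the sets \(\Xi_j(t)\) are uniformly bounded, and their cluster points lie in the compact set \(\Xi(t)=\{\xi:(\xi,p(t))\in\partial\rho(t,0,0)\}\). Therefore \(d(p_j'(t),\operatorname{co}\Xi(t))\to0\), and Mazur's lemma gives \(p'\in\operatorname{co}\Xi\) a.e. Lemma 1(b) now yields the adjoint inclusion. The endpoint condition passes to the limit. So does (4), which for \(v\in F(t,0)\) gives \(\langle p,v\rangle\le0\). \(\square\)

## 5. Approximation with Fixed Endpoints

Fix a variation and put \(b=y'-Ay\), so that \(|b|\le Km\). We first estimate the cost of using the amplitude \((1+\mu)h\) in place of \(h\) at a single time.

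**Lemma 3.** *For almost every \(t\), the following holds. Let \(0<h\le h_0\), \(\mu\in[-1,1]\), \(\eta\in B\), \(\tilde w\in\mathbb R^n\), and \(s=(1+\mu)h\). Then*

\[
\begin{aligned}
&\rho\big(t,\,x_h+h\eta,\ hy'+h^2\tilde w+h(A\eta+\mu b)\big)\\
&\qquad\le\rho(t,x_s,sy'+s^2\tilde w)+K\big(h\,\omega(h)\,m+h^2|\tilde w|\big)(|\mu|+|\eta|).
\end{aligned}
\]

**Proof.** Let \(v\in F(t,x_s)\) be nearest to \(sy'+s^2\tilde w\). Then \(|v|\le K(hm+h^2|\tilde w|)\). Put

\[
\Delta=x_h+h\eta-x_s=h(\eta-\mu y)+(h^2-s^2)z .
\]

Since \(|h^2-s^2|\le3h^2|\mu|\), we have \(|\Delta|\le Kh(|\mu|+|\eta|)\). By (A2) and (1),

\[
\rho(t,x_h+h\eta,v+A\Delta)\le K(m+h|\tilde w|)\,\omega(h)\,|\Delta| .
\]

On the other hand,

\[
sy'+s^2\tilde w+A\Delta=hy'+h^2\tilde w+h(A\eta+\mu b)+(s^2-h^2)(\tilde w-Az).
\]

The last term has norm at most \(Kh^2|\mu|(|\tilde w|+m)\). The result follows because \(h\,\omega(1)\le\omega(h)\le\omega(1)\). \(\square\)

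**Theorem 3.** *Assume (E). For small \(h>0\) there are a measurable function \(\mu_h:[0,T]\to[-1,1]\) and an arc \(\eta_h\) such that*

\[
\eta_h'=A\eta_h+\mu_hb,\qquad\eta_h(0)=\eta_h(T)=0, \tag{5}
\]

\[
\|\eta_h\|_\infty+\int m|\mu_h|\,dt=o\big(h/\omega(h)\big), \tag{6}
\]

\[
\int\rho\big(t,\,x_h+h\eta_h,\ hy'+h^2w+h\eta_h'\big)\,dt=o(h^2). \tag{7}
\]

**Proof.** Let \(\Phi\) be the fundamental matrix of \(A\), and put \(a=\Phi^{-1}b\). For measurable \(G\subset[0,T]\), consider the subspace

\[
V_G=\Big\{\int_G\nu a\,dt:\nu\in L^\infty(G;\mathbb R)\Big\}\subset\mathbb R^n .
\]

The measurable functions \(\bar r_h=\sup_{0<s\le h}r_s/s^2\) decrease to zero a.e. as \(h\downarrow0\). By Egorov's theorem, the convergence is uniform on each member of an increasing sequence of sets \(G_i\) whose union has full measure. The subspaces \(V_{G_i}\) increase, and their union is dense in \(V_{[0,T]}\). Since the dimension is finite, \(V_G=V_{[0,T]}\) for some \(G=G_i\).

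Fix this \(G\), which does not depend on \(h\). Using a basis of \(V_G\), we can write every \(v\in V_{[0,T]}\) as \(\int_G\nu a\) with \(\|\nu\|_\infty\le K|v|\).

Let \(s_h(t)\in[0,2h]\) be a measurable minimizer in (E). On the complement \(G^c\), put \(\mu_h=s_h/h-1\). Then

\[
\delta_h:=\int_{G^c}m|\mu_h|\,dt\le\frac{\Theta(h)}{h\,\omega(h)}=o\big(h/\omega(h)\big),
\]

and \(\delta_h\to0\) by (1). The vector \(\int_{G^c}\mu_ha\) belongs to \(V_{[0,T]}\) and has norm at most \(K\delta_h\). We can therefore define \(\mu_h\) on \(G\) so that

\[
\int_0^T\mu_ha\,dt=0,\qquad|\mu_h|\le K\delta_h\ \text{ on }G .
\]

The arc \(\eta_h(t)=\Phi(t)\int_0^t\mu_ha\) satisfies (5). The left side of (6) is at most \(K\delta_h\), which proves (6).

For small \(h\) we have \(|\mu_h|\le1\) and \(|\eta_h|\le1\). By Lemma 3, the integral in (7) is at most

\[
\int_{G^c}r_{s_h(t)}(t)\,dt+4h^2\int_G\bar r_{2h}\,dt+Kh\,\omega(h)\,\delta_h+Kh^2\int|w|\,(|\mu_h|+\delta_h)\,dt .
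\]

The first and third terms are at most \(K\Theta(h)\). The second is \(o(h^2)\) by the choice of \(G\). The fourth is \(o(h^2)\) because the \(\mu_h\) are uniformly bounded and tend to zero in \(L^1\). \(\square\)

## 6. Second-Order Necessary Conditions for (P)

Our main result is the following.

**Theorem 4.** *Assume (A1)–(A3), and let \(\bar x=0\) be a local solution of \((P)\). Let \((y,z,w)\) be a variation satisfying (E) and \(e(z)\in D^2_C(0,e(y))\). Suppose that no abnormal arc satisfies*

\[
\langle p(t),z'(t)\rangle=\max\{\langle p(t),\tilde w\rangle:\tilde w\in d^2F(t)z(t)\}\quad\text{a.e.} \tag{8}
\]

*This is so, in particular, if \(\bar x\) is normal. Then*

\[
\liminf_{h\downarrow0}\frac{g\big(he(y)+h^2e(z)\big)}{h^2}\ge0 . \tag{9}
\]

**Proof.** Suppose that \(g(he(y)+h^2e(z))\le-2\kappa h^2\) along a sequence \(h=h_j\downarrow0\), with \(\kappa>0\). We construct an abnormal arc satisfying (8).

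*Step 1: comparison arcs.* Write \(z'-w=\sum_{i=1}^N\alpha_iv_i\) and \(M=m+|w|+\sum|v_i|\). With \(\eta_h\) from Theorem 3, put

\[
\tilde x_h=x_h+h\eta_h,\qquad u_h=hy'+h^2w+h\eta_h' .
\]

Then \(\tilde x_h'=u_h+h^2\sum\alpha_iv_i\) and \(|u_h|\le KhM\).

Divide \([0,T]\) into intervals \(I\) with \(\int_IM\le h\). They have length at most \(h\), since \(M\ge1\). For small \(h\), Lyapunov's convexity theorem gives disjoint sets \(S_1,\dots,S_N\) such that, for each of these intervals,

\[
\int_{S_i\cap I}(M,v_1,\dots,v_N)\,dt=\alpha_ih^2\int_I(M,v_1,\dots,v_N)\,dt . \tag{10}
\]

Their union \(S\) satisfies \(\int_SM\le Kh^2\). Moreover \(\big|\int_0^t(1_{S_i}-\alpha_ih^2)v_i\big|\le2\alpha_ih^3\) for all \(t\).

Define \(\hat x_h\) by \(\hat x_h(0)=\tilde x_h(0)\), \(\hat x_h'=v_i\) on \(S_i\), and \(\hat x_h'=u_h\) off \(S\). Then

\[
\|\hat x_h\|=O(h),\qquad\|\hat x_h-\tilde x_h\|_\infty=O(h^3),\qquad e(\hat x_h)=he(y)+h^2e(z)+O(h^3).
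\]

By Lemma 1(a), \(\rho(t,\hat x_h,\hat x_h')\) is at most \(KhM\) on \(S\), and at most \(\rho(t,\tilde x_h,u_h)+Kh^3M\) off \(S\). Hence (7) and the endpoint hypothesis give \(\Pi(\hat x_h)=o(h^2)\).

Theorem 2 applies with \(\tau_j=h_j^2\). It provides \(X_j\), \(p_j\), \(\sigma_j\), and an abnormal limit \(p\). From now on \(h=h_j\).

*Step 2: \(w\) attains the maximum in (8).* Using (6) and the Borel–Cantelli lemma, pass to a subsequence such that, for almost every \(t\), we have \(t\notin S\) for large \(j\) and

\[
X_j'(t)-u_h(t)=o(h^2),\qquad\mu_h(t)=o\big(h/\omega(h)\big).
\]

Fix such a \(t\) and any \(\tilde w\in d^2F(t)z(t)\). Lemma 3 and (6) give

\[
\rho\big(t,\tilde x_h,u_h+h^2(\tilde w-w)\big)=o(h^2).
\]

Thus \(v=X_j'+h^2(\tilde w-w)\) satisfies \(\rho(t,X_j,v)=o(h^2)\). Insert this \(v\) in (4) and divide by \(h^2\). In the limit we get \(\langle p(t),\tilde w-w(t)\rangle\le0\).

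*Step 3: \(\langle p,z'-w\rangle=0\).* With \(v=0\), inequality (4) gives \(-\langle p_j,X_j'\rangle\le KhM+\sigma_j|X_j'|\). Integrate over \(S\) and use \(\|X_j-\hat x_h\|=o(h^2)\) to obtain

\[
\sum_i\int_{S_i}\langle p_j,v_i\rangle\,dt\ge-o(h^2).
\]

Divide by \(h^2\). Since \(p_j\to p\) uniformly and \(p\) is uniformly continuous, (10) yields \(\int\langle p,z'-w\rangle\,dt\ge0\). The integrand is nonpositive because \(p\) is abnormal, so it vanishes a.e. Together with Step 2, this proves (8). \(\square\)

**Remark.** Let us compare this with [17], where \(C=C_0\times C_1\) and \(F\) is convex-valued. For such \(F\), the adjoint inclusion of Section 4 implies the Hamiltonian inclusion; see [8] or [14, Section 7.6]. Since an abnormal arc has \(p(T)\ne0\), Zheng's constraint qualification implies normality. By Lemma 2, (H3) implies (E).

When the lower derivative of \(g\) in the direction \(e(y)\) is zero, (9) is his second-order inequality. His first-order inequality is (9) for the variation \((0,y,y')\), for which (2) is trivial. Thus Theorem 4 contains [17, Theorem 5], and also [17, Theorem 6] in the integrably sub-Lipschitz case. In the remaining case Zheng applies his Theorem 5 to a bounded truncation of \(F\), and Theorem 4 can be applied to the same truncation.

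Next let \(C_0\) be a closed set containing \(0\). Denote by \(R(T)\) the set of endpoints \(x(T)\) of the trajectories that start in \(C_0\) and stay in \(\varepsilon B\). The following result extends [17, Theorem 4].

**Theorem 5.** *Assume (A1) and (A2). If a variation satisfies (E) and \(z(0)\in D^2_{C_0}(0,y(0))\), then \(z(T)\in D^2_{R(T)}(0,y(T))\).*

**Proof.** Take \(C=C_0\times\mathbb R^n\) and the cost \(-d(x(T),R(T))\). This cost vanishes on all admissible arcs near \(0\), so \(0\) is a local solution. It is normal because the right endpoint is free. Now (9) is the assertion. \(\square\)

For smooth endpoint data we can dispense with any qualification. Let \(g_0,\dots,g_{l'}\) be of class \(C^2\), and let

\[
g=g_0,\qquad C=\{g_i\le0\ (1\le i\le l),\quad g_i=0\ (l<i\le l')\}. \tag{11}
\]

The index \(0\) is counted as active. An arc \(y\) is *critical* if \(g_i'(0)e(y)\le0\) for the active \(i\le l\), and \(g_i'(0)e(y)=0\) for \(i>l\). A *multiplier* is a nonzero vector \((\lambda_0,\dots,\lambda_{l'})\) with \(\lambda_i\ge0\) for \(i\le l\) and \(\lambda_i=0\) for inactive \(i\). We write \(\Lambda=\sum\lambda_ig_i\).

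Suppose that \(\omega(0)=0\). Applying (A2) to states that differ by \(s^2z\), we find

\[
d^2F(t)z=A(t)z+W(t),\qquad W(t):=d^2F(t)0 .
\]

Let \(\mathcal W\) be the set of integrable selections of \(W\). For \(a\in\mathcal W\) and \(\nu\in\mathcal V\), every solution of

\[
z'=Az+a+\nu \tag{12}
\]

gives a variation \((y,z,Az+a)\).

**Theorem 6.** *Assume (A1), (A2) with \(\omega(0)=0\), and (11), and let \(\bar x=0\) be a local solution. Let \(y\) be a critical arc for which \(\mathcal W\ne\emptyset\) and (E) holds; the latter is automatic if \(\omega(r)=\beta r\). Then there are a multiplier \(\lambda\) and an arc \(p\) such that*

\[
-p'=A^{\mathsf T}p,\qquad(p(0),-p(T))=\nabla\Lambda(0),\qquad\max_{v\in F(t,0)}\langle p(t),v\rangle=0\quad\text{a.e.},
\]

\[
\tfrac12\Lambda''(0)\big(e(y),e(y)\big)\ge\int\langle p,a\rangle\,dt\qquad\forall a\in\mathcal W .
\]

**Proof.** Let \(J\) consist of the indices \(i>l\) and the active indices \(i\le l\) with \(g_i'(0)e(y)=0\). Let \(Z\subset\mathbb R^J\) be the set of vectors \(\pi\) of the form

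\[
\pi_i=g_i'(0)e(z)+\tfrac12g_i''(0)\big(e(y),e(y)\big)+\gamma_i .
\]

Here \(z\) is any solution of (12) with \(a\in\mathcal W\) and \(\nu\in\mathcal V\), while \(\gamma_i>0\) for \(i\le l\) and \(\gamma_i=0\) for \(i>l\). By Lyapunov's theorem, \(Z\) is convex.

Given \(\lambda\in\mathbb R^J\), extended by zero, let \(p\) solve \(-p'=A^{\mathsf T}p\) with \(-p(T)=\nabla_2\Lambda(0)\). Integration by parts gives

\[
\langle\lambda,\pi\rangle=\tfrac12\Lambda''(0)\big(e(y),e(y)\big)+\langle\nabla_1\Lambda(0)-p(0),z(0)\rangle-\int\langle p,a+\nu\rangle\,dt+\sum\lambda_i\gamma_i . \tag{13}
\]

If \(0\notin\operatorname{int}Z\), choose \(\lambda\ne0\) nonnegative on \(Z\). Varying \(\gamma\), \(z(0)\), and \(\nu\) in (13) gives the signs of the \(\lambda_i\), the condition on \(p(0)\), and \(\int\langle p,\nu\rangle\le0\) on \(\mathcal V\). The last inequality yields the maximum condition by measurable selection. Taking \(\nu=0\) and \(\gamma\to0\) gives the second-order inequality.

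It remains to exclude \(0\in\operatorname{int}Z\). In that case the gradients \(g_i'(0)\), \(i>l\), are linearly independent. Choose \((z,a,\nu,\gamma)\) giving \(\pi=0\). Put

\[
\tilde g=\max_{0\le i\le l}g_i,\qquad\tilde C=\{g_i=0,\ i>l\}.
\]

The arc \(0\) is a local solution for these data. By the implicit function theorem, \(e(z)\in D^2_{\tilde C}(0,e(y))\). Each \(g_i\) with \(i\le l\) satisfies \(g_i(he(y)+h^2e(z))\le-\kappa h^2\) for some \(\kappa>0\) and all small \(h\), so (9) fails for \(\tilde g\).

Theorem 4 therefore gives an abnormal arc \(p\) for \(\tilde C\) that satisfies (8). By (3), \(-p'=A^{\mathsf T}p\). Also \((p(0),-p(T))=\nabla\Lambda(0)\) for some \(\lambda\ne0\) supported on \(i>l\). Condition (8) and abnormality give

\[
\langle p,a+\nu\rangle\ge\langle p,\tilde a+\tilde\nu\rangle\quad\text{a.e.},\qquad\forall\,\tilde a\in\mathcal W,\ \tilde\nu\in\mathcal V .
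\]

By (13), the nonzero functional \(\lambda\) attains its minimum over \(Z\) at the interior point \(0\). This is impossible. \(\square\)

## 7. Sharpness of Condition (E)

For one particular cost, (9) may hold although (E) fails. We show that (E) is exactly what is needed once running costs as regular as \(F\) are allowed.

Fix a variation with \(w=z'\). Put \(c=z'-Az\) and \(q_s=sb+s^2c\), so that \(x_s'=Ax_s+q_s\).

**Definition.** A function \(L(t,\zeta,q)\) on \([0,T]\times\mathbb R\times\mathbb R^n\), measurable in \(t\), is an *adapted running cost* if

1. \(|L(t,\zeta,q)-L(t,\tilde\zeta,\tilde q)|\le|q-\tilde q|+m(t)\,\omega(|\zeta|+|\tilde\zeta|)\,|\zeta-\tilde\zeta|\);
2. the functions \(|L(t,s,q_s(t))|/s^2\), \(0<s\le2h_0\), have a common integrable bound and tend to zero a.e. as \(s\downarrow0\).

Thus \(L\) has the same modulus as \(F\), and \(L\) itself obeys a bound of type (H3). Adjoin a constant parameter \(\zeta\) and an accumulated cost \(\chi\) by setting

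\[
F_L(t,x,\zeta,\chi)=\big\{\big(v,\,0,\,L(t,\zeta,v-A(t)x)\big):v\in F(t,x)\big\}.
\]

Let \(R_L(T)\) be the reachable set of \(F_L\) from \(\{(x_h(0),h,0):0\le h\le h_0\}\). Put \(\tilde y=(y,1,0)\) and \(\tilde z=(z,0,0)\).

**Theorem 7.** *Assume (A1) and (A2), and let \((y,z,z')\) be a variation. The following are equivalent.*

(a) *Condition (E) holds.*

(b) *For every adapted \(L\), and every Lipschitz \(g\) with \(g(0)=0\) and \(g\ge0\) on \(R_L(T)\),*

\[
\liminf_{h\downarrow0}h^{-2}g\big(h\tilde y(T)+h^2\tilde z(T)\big)\ge0 .
\]

(c) *For every adapted \(L\), we have \(\tilde z(T)\in D^2_{R_L(T)}(0,\tilde y(T))\).*

**Proof.** (a)⇒(b). The multifunction \(F_L\) satisfies (A1). By property 1 it satisfies (A2) with the data \(3\omega\), \(\operatorname{diag}(A,0,0)\), and \(m\) in place of \(\omega\), \(A\), and \(k\). For \((\tilde y,\tilde z,\tilde z')\), the weight in (E) is at most \(2m\), and the defect is at most \(2r_s+|L(t,s,q_s)|\). By property 2, this triple is a variation whose integral in (E) is at most \(6\Theta(h)+o(h^2)\). The right endpoint is free, so Theorem 4 applies.

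(b)⇒(c). Take \(g=-d(\cdot,R_L(T))\).

(c)⇒(a). Put \(\psi(\zeta)=\int_0^{|\zeta|}\omega(r)\,dr\). Since \(\omega(r)\ge\omega(h)\min\{1,r/h\}\), we have

\[
\psi(h)\le h\,\omega(h),\qquad|\psi(s)-\psi(h)|\ge\tfrac12\omega(h)|s-h|\quad(s\ge0). \tag{14}
\]

Define

\[
\vartheta_h^*(t)=\min_{0\le s\le2h_0}\{r_s+m|\psi(s)-\psi(h)|\},\qquad\Theta^*(h)=\int\vartheta^*_h\,dt .
\]

The function \(\Theta^*\) is Lipschitz on \([0,h_0]\). In the minimum in (E), a value \(s>2h\) would be worse than \(s=0\). Hence (14) gives \(\Theta\le2\Theta^*\), and it suffices to prove \(\Theta^*(h)=o(h^2)\).

Let \(\bar s(t)=\min\{2h_0,\,m(t)/|c(t)|\}\), which is positive a.e. Set

\[
L(t,\zeta,q)=\min_{0\le s\le\bar s(t)}\big\{|q-q_s(t)|+m(t)|\psi(s)-\psi(\zeta)|\big\}.
\]

Property 1 is clear. We have \(L(t,s,q_s)=0\) for \(s\le\bar s\). For \(\bar s<s\le2h_0\) we have \(m<s|c|\), so

\[
L(t,s,q_s)\le|q_s|+m\psi(s)\le Ks^2|c| .
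\]

Thus \(L\) is adapted.

Consider any trajectory \((x,h,\chi)\) that contributes to \(R_L(T)\), with parameter \(h>0\). We claim that

\[
\Theta^*(h)\le K\chi(T)+o(h^2), \tag{15}
\]

where \(K\) and the remainder do not depend on the trajectory.

Let \(s=s(t)\) be a measurable minimizer in the definition of \(L(t,h,x'-Ax)\), and put \(\Delta=x'-Ax-q_s\). Then

\[
\chi'=|\Delta|+m|\psi(s)-\psi(h)|,\qquad(x-x_h)'=A(x-x_h)+\Delta+q_s-q_h .
\]

Because \(s\le\bar s\),

\[
|q_s-q_h|\le Km|s-h|+h^2|c|\,1_{\{\bar s<h\}} .
\]

Put \(\delta=\|x-x_h\|_\infty\). Since \(x(0)=x_h(0)\), Gronwall's inequality and (14) give

\[
\omega(h)\,\delta\le K\chi(T)+Kh^2\int_{\{\bar s<h\}}|c|\,dt=K\chi(T)+o(h^2). \tag{16}
\]

We next show that

\[
\vartheta_h^*\le K\big(\chi'+m\,\omega(h)\,\delta\big)\quad\text{a.e.} \tag{17}
\]

If \(\delta>h\), or \(s(t)>2h\), or \(|\Delta(t)|>hm(t)\), this follows from \(\vartheta_h^*\le m\psi(h)\) and (14). Otherwise \(|x|+|x_s|\le Kh\) and \(|x'|\le Khm\) at time \(t\). Apply (A2) to \(x'\in F(t,x)\) and the point \(x_s\). Since

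\[
x'+A(x_s-x)=sy'+s^2z'+\Delta,
\]

we obtain

\[
r_s\le|\Delta|+Km\,\omega(h)\,|x_s-x|\le|\Delta|+Km\,\omega(h)\,(|s-h|+\delta).
\]

By (14), this proves (17). Integrating (17) and using (16) gives (15).

Finally, (c) provides for each small \(h\) a trajectory with parameter \(h'=h+o(h^2)\) and \(\chi(T)=o(h^2)\). By (15), \(\Theta^*(h')=o(h^2)\). Since \(\Theta^*\) is Lipschitz, \(\Theta^*(h)=o(h^2)\). \(\square\)

The gain over (H3), and its exact limit, already appear for compact convex values and a smooth cost.

**Example 1.** Let \(T=1\), \(0<\alpha<1\), and \(\gamma\ge1\). For \(x\in\mathbb R^3\) with \(|x|\le1\), put

\[
F(t,x)=\{(0,u,v):0\le u\le t^\gamma,\ \ |u-x_1|^{1+\alpha}\le v\le4\}.
\]

Impose \(x_1(0)\ge0\) and \(x_2(0)=x_3(0)=0\), and leave the right endpoint free. Minimize

\[
x_3(1)-\kappa x_1(1)^2,\qquad\kappa=\int_0^1(1-t^\gamma)^{1+\alpha}\,dt .
\]

Hypothesis (A2) holds with \(A=0\), \(k=1\), and \(\omega(r)=2r^\alpha\). Take \(y=(1,t,0)\) and \(z=w=0\). The left side of (9) is \(-\kappa\). Since \((s-t^\gamma)_+\le r_s\le2(s-t^\gamma)_+\), the function \(\Theta(h)\) has exact order \(h^{1+\alpha+1/\gamma}\). Thus

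\[
(\mathrm E)\iff\gamma<\frac1{1-\alpha}.
\]

In this range Theorem 4 shows that \(0\) is not optimal. Outside it, \(0\) is optimal and (9) is false, because every admissible arc satisfies

\[
x_3(1)\ge\int(x_1-t^\gamma)_+^{1+\alpha}\,dt=\kappa x_1^{1+\alpha+1/\gamma}\ge\kappa x_1^2 .
\]

Directions satisfying (H3) cannot distinguish the two cases. A first-order variation has \(y_1\ge0\) and \(y'=(0,u,v)\) with \(u,v\ge0\). So the first-order condition holds, with equality only if \(v=0\). In that case (H3) forces \(u=y_1\), because \(\alpha<1\). If \(y_1>0\), it further forces \(\ell(t)\ge y_1^2/(4t^\gamma)\) near \(0\), which is not integrable. Hence \(y=0\) is the only critical direction allowed by (H3), and for it the second-order condition reduces to the first-order one.

**Example 2.** For a linear modulus, Theorem 5 needs only pointwise tangency. This is no longer true at third order. Let \(T=1\), \(C_0=\{0\}\), and

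\[
F(t,x)=\{(u,u^2):0\le u\le t\}.
\]

For every \(t>0\), the velocity \((h,h^2)\) belongs to \(F\) when \(h\) is small. However, for \(h\le1\), every trajectory satisfies

\[
x_2(1)-2hx_1(1)+h^2=\int(u-h)^2\,dt\ge h^3/3 .
\]

The left side vanishes at the point \((h,h^2)\). So the distance from this point to \(R(1)\) is not \(o(h^3)\).

## 8. Application to Optimal Control Problems

With the endpoint data (11), we turn to the problem

\[
(P_C)\qquad\text{minimize }g_0(e(x))\quad\text{subject to }x'=f(t,x,u),\quad u(t)\in U(t),\quad e(x)\in C .
\]

Assume that \(U\) is measurable with closed values in \(\mathbb R^d\). Assume also that \(f\) is measurable in \(t\) and of class \(C^2\) in \((x,u)\), and that \(f\) and its first two derivatives in \((x,u)\) are bounded on bounded sets. Neither \(U(t)\) nor \(f(t,x,U(t))\) need be convex.

An admissible pair \((\bar x,\bar u)\) with \(\bar u\in L^\infty\) is a *Pontryagin minimum* if, for each \(N\), it is optimal among the admissible pairs with \(\|u-\bar u\|_\infty\le N\) and \(\|x-\bar x\|_\infty+\|u-\bar u\|_1\) sufficiently small. Put \(\mathcal H=\langle p,f\rangle\). Derivatives are evaluated along \((\bar x,\bar u)\) or at \(e(\bar x)\), and \(f''\) and \(\mathcal H''\) are second derivatives in \((x,u)\).

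**Theorem 8.** *Under these assumptions, let \((\bar x,\bar u)\) be a Pontryagin minimum. Let \(v\in L^2\), and let \(y\) be a critical arc with \(y'=f_xy+f_uv\). Suppose that \(t\mapsto D^2_{U(t)}(\bar u(t),v(t))\) has an integrable selection. Then there are a multiplier \(\lambda\) and an arc \(p\) such that*

\[
-p'=f_x^{\mathsf T}p,\qquad(p(0),-p(T))=\nabla\Lambda,\qquad\langle p,\bar x'\rangle=\max_{u\in U(t)}\langle p,f(t,\bar x,u)\rangle\quad\text{a.e.},
\]

*and, for every such selection \(w\),*

\[
\tfrac12\Lambda''\big(e(y),e(y)\big)-\int\Big[\tfrac12\mathcal H''\big((y,v),(y,v)\big)+\mathcal H_uw\Big]dt\ge0 . \tag{18}
\]

**Proof.** Fix \(N\). Adjoin a state \(\zeta\) with \(\zeta'=u\) and free endpoints, and consider

\[
F_N(t,x,\zeta)=\{(f(t,x,u),u):u\in U(t),\ |u-\bar u(t)|\le N\}.
\]

The arc \((\bar x,\int_0^t\bar u)\) is a local solution of the resulting problem \((P)\). For \(x,\tilde x\) within distance \(1\) of \(\bar x(t)\) and \(|u-\bar u(t)|\le N\),

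\[
|f(t,\tilde x,u)-f(t,x,u)-f_x(\tilde x-x)|\le\beta_N\big(|x-\bar x|+|\tilde x-\bar x|+|u-\bar u|\big)|\tilde x-x| .
\]

After translation, \(u-\bar u\) is a component of the velocity. So (A2) holds with \(A=\operatorname{diag}(f_x,0)\), \(k=1\), and \(\omega(r)=\beta_Nr\). By Lemma 2, condition (E) is automatic.

For the direction \((y,\int_0^tv)\), Taylor's formula at a fixed time gives

\[
\big(f_uw+\tfrac12f''((y,v),(y,v)),\ w\big)\in W(t).
\]

This function is integrable because \(v\in L^2\). Apply Theorem 6. The adjoint component belonging to \(\zeta\) is constant and vanishes at the endpoints, so it is zero. We obtain all the conclusions, with the maximum restricted to \(|u-\bar u(t)|\le N\).

Normalize \(|\lambda|=1\), and let \(N\to\infty\) along a sequence for which \(\lambda\) converges. The arc \(p\) depends linearly on \(\lambda\), so every relation passes to the limit. \(\square\)

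Inequality (18) has the form found in [6] and, for a Euclidean state space, in [3, Theorem 2.2]. Theorem 8 shows that, in the absence of state constraints, it holds without the bound \(d(\bar u(t)+hv(t),U(t))\le h^2\ell(t)\) assumed there.
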